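\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\FF{\mathbb F}
\def\cP{{\cal P}}
\def\cG{{\cal G}}
\def\cV{{\cal V}}
\def\rE{{\rm E}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\Col}{{\rm Col}}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}

\begin{document}
\title{Privacy Amplification by Toeplitz Matrices\\ with Short Random Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the random bits defining a Toeplitz hash function can be generated
from a much shorter uniform seed, with unconditional security against quantum side
information. Let $n$ be the input length, $m$ the output length and $\epsilon$
the security level. Our first explicit generator uses
$O(\eta^{-2}\log(n/\epsilon)\log^4n)$ random bits and works for every input with
min entropy at least $m+2\log(1/\epsilon)+\eta n$. Our second generator uses
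$O((n^2\log(n/\epsilon)\log^4n)^{1/3})$ random bits. For every input with min
entropy at least $m$, it retains the bound of the leftover hashing lemma up to an
additive $\epsilon$, for both the normal and the modified Toeplitz matrix. In both
cases the hashing itself remains one matrix-vector product of complexity
$O(n\log n)$. For comparison, the hash functions of Hayashi and Tsurumaru use about
$\min(m,n-m)$ random bits. The main tool is an entropy inequality that lets many
correlated blocks draw their seeds from one small random dictionary. The savings
are asymptotic.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rivacy} amplification turns a partially secret string of $n$ bits
into a secret key of $m$ bits by means of a public random hash function. The
standard choice, particularly in quantum key distribution (QKD), is a random
Toeplitz matrix \cite{MNT}. It can be applied with complexity $O(n\log n)$, and by
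the leftover hashing lemma \cite{Renner,TSSR} it reaches the security level
$\epsilon$ as soon as the input has min entropy $t=m+2\log(1/\epsilon)$. Its
weakness is the length $h$ of the random seed. This is $n+m-1$ for the normal
Toeplitz matrix, and $n-1$ for the modified one.

Hayashi and Tsurumaru \cite{HT} kept the complexity $O(n\log n)$ and lowered $h$ to
about $\min(m,n-m)$. To do so they replaced the Toeplitz matrix by almost dual
universal$_2$ functions over large fields and by concatenations involving them. At a
constant compression rate $\alpha=m/n$, their seed is still linear in $n$. Within
the usual method of proof this cannot be avoided, since an extractor certified by a
spectral bound on the collision probability needs $h\ge\min(m,n-t)-O(1)$
\cite[Proposition 7]{BFSS}.

Much shorter seeds are known for extractors of other kinds. Trevisan's extractor is
secure against quantum side information \cite{DPVR}. For constant entropy rates,
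Cheng and Wu \cite{CW} recently obtained quantum strong extractors with
$h=O(\log(n/\epsilon))$, computable in polynomial time. Doron and Ribeiro \cite{DR}
obtained this seed length in time $n\,{\rm polylog}\,n$ for the classical case. One
may instead keep a universal$_2$ function and stretch its seed with a cryptographic
generator. Barak et al.\ \cite{BDK} showed that this is unsound in general under the
decisional Diffie--Hellman assumption, although it is sound in some settings.

The goal of this paper is to show that the seed of the Toeplitz matrix itself can be
stretched, with no computational assumption. Write $\lambda:=\log(n/\epsilon)$. We
construct two generators. Both take a uniform seed independent of the input and of
the eavesdropper's system.
\begin{enumerate}
\item For any $\eta\in(0,1]$, a seed of length $O(\eta^{-2}\lambda\log^4n)$ suffices
for the normal Toeplitz matrix when $t=m+2\log(1/\epsilon)+\eta n$
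(Theorem~\ref{T1}). For example, with $\epsilon=1/{\rm poly}(n)$, all but
$O(n/\log n)$ bits of the min entropy are extracted with $O(\log^7n)$ random bits.
\item A seed of length $O((n^2\lambda\log^4n)^{1/3})$ gives the security level
$2^{(m-t)/2}+\epsilon$ for every $t\ge m$, for both the normal and the modified
Toeplitz matrix (Theorem~\ref{T2}). Thus the optimal entropy loss
$2\log(1/\epsilon)+O(1)$ is attained with $h=o(n)$ whenever
$\log(1/\epsilon)=o(n/\log^4n)$.
\end{enumerate}
We have not found either statement in the literature, even for classical side
information. Table~\ref{tab} compares the parameters. The seeds in \cite{CW,DR} are
shorter than ours. What we gain is that the hash function is a single Toeplitz
product, secure in the quantum case. Our constants are large, and the bounds as
proved give no saving at present QKD block lengths ($n\le10^9$).

\begin{table}[t]
\caption{Strong extractors with output length $m=\alpha n$, for constant
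$\alpha\in(0,1)$}\label{tab}
\centering\footnotesize
\begin{tabular}{|l|c|c|l|l|}\hline
& complexity & side information & min entropy $t$ & seed length $h$\\\hline
Toeplitz, Theorem \ref{T1} & $O(n\log n)$ & quantum &
$m+2\log\frac1\epsilon+\eta n$ & $O(\eta^{-2}\lambda\log^4n)$\\
(Modified) Toeplitz, Theorem \ref{T2} & $O(n\log n)$ & quantum &
$m+2\log\frac1\epsilon+2$ & $O((n^2\lambda\log^4n)^{1/3})$\\\hline
Modified Toeplitz, uniform & $O(n\log n)$ & quantum &
$m+2\log\frac1\epsilon$ & $n-1$\\
$f_{\rm F1},f_{\rm F2}$ \cite{HT} & $O(n\log n)$ & quantum &
$m+2\log\frac1\epsilon+O(1)$ & $n-m$\\
$f_{\rm F4}$ \cite{HT} & $O(n\log n)$ & quantum &
$m+4\log\frac1\epsilon+O(1)$ & $t$\\
Trevisan \cite{DPVR} & ${\rm poly}(n)$ & quantum &
$m+4\log\frac1\epsilon+O(1)$ & $O(\lambda^2\log n)$\\
Doron--Ribeiro \cite{DR} & $n\,{\rm polylog}\,n$ & classical &
$m+\eta n$ & $O(\lambda)$\\
Cheng--Wu \cite{CW} & ${\rm poly}(n)$ & quantum &
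$m+\eta n$ & $O(\lambda)$\\\hline
\end{tabular}

\medskip
\begin{minipage}{0.95\textwidth}
In the last two rows $\eta$ is constant and $\lambda/n$ is sufficiently small. The
complexity is that of processing the input, with FFT operations counted as in
\cite{HT}. Our generators do not read the input, and run in time $n^{1+o(1)}$ (see
the Appendix). The extractor of \cite{DR} needs pre-computation for very small
$\epsilon$.
\end{minipage}
\end{table}

The construction starts from the Chinese remainder theorem, which writes a random
Toeplitz matrix as a sum of many independent matrices of small rank. We show that
the summands may take their seeds from a small dictionary, provided that a small
random fraction of them is erased. The same principle then shortens the list of
pointers into the dictionary, and we iterate. Erasing a summand amounts to
restricting the rows to multiples of a polynomial, and this leaves a Toeplitz
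matrix. For the second generator we add one linear recurring sequence, which
recovers the remaining entropy.

Several ingredients are borrowed. Reusing one seed on the blocks of a block source
goes back to \cite{CG,Zuc}. Revealing a few random coordinates in order to weaken
correlations is the pinning method of \cite{Mon,RaT}, and the dictionary was
suggested by Maurey's empirical method \cite{Pis}. The last step is an additive
counterpart of the concatenation in \cite{HT}; it uses the powering generator of
\cite{AGHP} and the smoothing operator of \cite{DaR}. The main new ingredient is
Lemma~\ref{Ldict}, in which the error of the dictionary is exponentially small.

Sections~\ref{s2} and~\ref{s3} fix the notation and collect known facts.
Section~\ref{s4} proves the dictionary lemma. Sections~\ref{s5} and~\ref{s6} present
the two generators. Section~\ref{s7} gives comparisons and lower bounds, and the
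Appendix treats the running time.

\section{Toeplitz hash functions}\label{s2}
Throughout, $\log$ has base two, $n\ge2$, $1\le m\le n$ and $0<\epsilon\le1/2$. Let
$\cP_l$ be the space of polynomials in $\FF_2[z]$ of degree less than $l$, and let
$\cP_l^*$ be its dual. Both are identified with $\FF_2^l$ through the monomial basis.
We write $(P)$ for the set of multiples of a polynomial $P$.

For $r\in\cP_{n+m-1}^*$ and $x\in\cP_n$, define $T_rx\in\cP_m^*$ by
\[
(T_rx)(g):=r(gx)\qquad(g\in\cP_m).
\]
If $r$ is given on a larger space, we use its restriction. The matrix of $T_r$ has
entries $r(z^{u+v})$. Listing the input bits in reverse order makes it the general
$m\times n$ Toeplitz matrix. To cover the modified Toeplitz matrix at the same time,
we put
\begin{equation}\label{eF}
F_r(x,x'):=T_rx+x'\qquad(x\in\cP_n,\ x'\in\cP_m^*).
\end{equation}
The normal Toeplitz hash function is $F_r$ on the inputs with $x'=0$. The modified
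one is $F_r$ on the inputs with $x\in\cP_{n-m}$.

A random function with $l$ output bits is universal$_2$ if any two distinct inputs
collide with probability at most $2^{-l}$.

\begin{Lmm}\label{Luniv}
Let $r$ be uniform, and let $\cG$ be an independent, uniformly random
$l$-dimensional subspace of $\cP_m$. Then $(x,x')\mapsto F_r(x,x')|_\cG$ is
universal$_2$.
\end{Lmm}
\begin{IEEEproof}
By linearity it suffices to consider a nonzero input and the output $0$. If $x\ne0$,
then $g\mapsto gx$ is injective, so $T_rx$ is uniform. If $x=0$ and $x'\ne0$, then
$x'$ vanishes on $\cG$ with probability $(2^{m-l}-1)/(2^m-1)\le2^{-l}$.
\end{IEEEproof}

\section{Security of privacy amplification}\label{s3}
\subsection{Security criterion}
Let $\rho_{AE}=\sum_a|a\rangle\langle a|\otimes\rho_a$ be a classical-quantum state,
with $E$ finite dimensional. The condition $H_{\min}(A|E)\ge t$ means that some state
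$\sigma_0$ satisfies $\rho_a\le2^{-t}\sigma_0$ for all $a$. Equivalently, no
measurement of $E$ guesses $A$ with probability above $2^{-t}$ \cite{KRS}. In
particular, adding $b$ classical bits to $E$ lowers $H_{\min}$ by at most $b$.

For an $l$-bit classical variable $Y$, put
\[
d_1'(Y|E):=\|\rho_{YE}-2^{-l}I\otimes\rho_E\|_1 .
\]
This quantity does not increase when a surjective linear map is applied to $Y$.

\begin{Dfn}
A random function $f_R$, with $R$ independent of $AE$, is a $(t,\epsilon)$-quantum
strong extractor if $\rE_R\,d_1'(f_R(A)|E)\le\epsilon$ whenever $H_{\min}(A|E)\ge t$.
\end{Dfn}

\subsection{Collision probability}
Let $\rho_{AE}$ be possibly sub-normalized, and let $\sigma\ge0$ have support
containing that of $\rho_E$. For a function $f$ of $a$, define
\begin{equation}\label{eCol}
\Omega(a,\bar a):=\Tr\sigma^{-1/2}\rho_a\sigma^{-1/2}\rho_{\bar a},\qquad
\Col(f):=\sum_{f(a)=f(\bar a)}\Omega(a,\bar a).
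\end{equation}
The matrix $\Omega$ is the Gram matrix of the positive operators
$\sigma^{-1/4}\rho_a\sigma^{-1/4}$. Hence it is positive semidefinite and has
nonnegative entries. We write $\Col({\rm id})$ for its trace and $\Col(0)$ for the
sum of its entries. For $f$ with $l$ output bits, the Cauchy--Schwarz bound of
\cite{Renner} reads
\begin{equation}\label{eCS}
d_1'(f(A)|E)^2\le(\Tr\sigma)\bigl(2^l\Col(f)-\Col(0)\bigr).
\end{equation}

\subsection{Entropy deficiency}
For an $l$-bit classical variable $Y$ in a normalized state, let
\[
\Delta(Y|E):=l-H(Y|E),
\]
where $H$ is the conditional von Neumann entropy. Then $0\le\Delta(Y|E)\le l$, and
the chain rule
\[
\Delta(Y_1Y_2|E)=\Delta(Y_1|E)+\Delta(Y_2|Y_1E)
\]
holds. By strong subadditivity, processing or discarding side information cannot
increase $\Delta$. Pinsker's inequality gives $d_1'(Y|E)^2\le2\Delta(Y|E)$. We use
the leftover hashing lemma in the following known form.

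\begin{Lmm}\label{Llhl}
If $f_R$ is universal$_2$ with $l$ output bits and $H_{\min}(A|E)\ge t$, then
\[
\rE_R\,d_1'(f_R(A)|E)\le2^{(l-t)/2},\qquad \rE_R\,\Delta(f_R(A)|E)\le2^{1+l-t}.
\]
\end{Lmm}
\begin{IEEEproof}
Take $\sigma=\rho_E$, so that $\Col(0)=1$. Now $\Col({\rm id})$ is the probability
that the measurement $\{\sigma^{-1/2}\rho_a\sigma^{-1/2}\}$ guesses $A$, so it is at
most $2^{-t}$. Universality gives $\rE_R\Col(f_R)\le2^{-l}+2^{-t}$. The first claim
follows from \eqref{eCS} and Jensen's inequality. The relative entropy is at most the
sandwiched R\'enyi divergence of order two \cite{MDSFT}, which means that
$\Delta(f(A)|E)\le\log(2^l\Col(f))$. Hence
$\rE_R\Delta\le\log(1+2^{l-t})\le2^{1+l-t}$.
\end{IEEEproof}

\section{Sharing random seeds among blocks}\label{s4}
Let $U_1,\dots,U_N$ be classical blocks, arbitrarily correlated with each other and
with $E$. For each symbol $c$ in a finite set, let $Y_{i,c}$ be a bit string
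determined by $U_i$. Its length may depend on $i$ and $c$, and may be zero. Assume
that the total length is at most $W$ for every choice of one symbol per block.

Let $\mu$ be a distribution on the symbols. Let $J$ and $K$ be positive integers with
$4\mid K$, and put $Q=J+K$. Give each block an independent uniform label
$L(i)\in[Q]:=\{1,\dots,Q\}$. We compare two experiments.
\begin{itemize}
\item \emph{Dictionary.} Draw $c_1,\dots,c_J$ independently from $\mu$. Output
$Y_{i,c_{L(i)}}$ for the blocks with $L(i)\le J$, and erase the other blocks. Let
$\Delta_{\rm dic}$ be the expected deficiency of the output given $E$.
\item \emph{Independent seeds with leakage $a$.} Reveal the blocks $U_i$ with
$L(i)\le a$. For each other block draw its own symbol $c_i'$ from $\mu$, and output
$Y_{i,c_i'}$. Let $\Delta_{\rm ind}(a)$ be the expected deficiency of the output
given $E$ and the revealed blocks.
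\end{itemize}
Labels and symbols are independent of $U_1\cdots U_NE$ and are public: deficiencies
are computed for fixed values of them and then averaged. We also allow $\mu$ itself
to be random, independent of the labels and of $U_1\cdots U_NE$. In that case the
symbols are independent given $\mu$, and all averages include $\mu$.

\begin{Lmm}\label{Ldict}
In this setting,
\[
\Delta_{\rm dic}\le8\max_{0\le a\le K}\Delta_{\rm ind}(a)
+8W\exp\Bigl(-\frac{K^2}{32J}\Bigr).
\]
\end{Lmm}

\begin{IEEEproof}
\emph{Step 1: intermediate experiments.} Draw independent symbols $c_q$ for all labels
$q\in[Q]$ and $c_i'$ for all blocks $i$. For nonnegative integers with $j+f+a\le Q$,
declare $j$ labels \emph{shared}, $f$ labels \emph{fresh}, $a$ labels \emph{revealed},
and the rest \emph{erased}. The output $O$ consists of $Y_{i,c_{L(i)}}$ for blocks
with a shared label and $Y_{i,c_i'}$ for blocks with a fresh label. The side
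information $E'$ consists of $E$ and the blocks with a revealed label. Put
\[
D(j,f,a):=\rE\,\Delta(O|E').
\]
By symmetry this depends only on the three numbers. It lies in $[0,W]$ and is
nondecreasing in $f$ and in $a$. Moreover, $\Delta_{\rm dic}=D(J,0,0)$ and
$D(0,f,a)\le D(0,Q-a,a)=\Delta_{\rm ind}(a)$.

We claim that, whenever $j+f+a+2\le Q$,
\begin{equation}\label{eswap}
D(j+1,f,a)-D(j,f,a)\le D(j,f+1,a+1)-D(j,f,a+1).
\end{equation}
Take two erased labels $q,q'$, and let $B,B'$ be the sets of blocks that carry them.
To evaluate the left side, make $q$ shared. By the chain rule, and since $U_i$
determines $Y_{i,c_q}$, the left side equals
\begin{equation}\label{eup}
\rE\,\Delta\bigl((Y_{i,c_q})_{i\in B}\big|OE'\bigr)
\le\rE\sum_{i\in B}\Delta\bigl(Y_{i,c_q}\big|OE'U_{B\setminus\{i\}}\bigr).
\end{equation}
To evaluate the right side, reveal $q'$ and then make $q$ fresh. By the chain rule,
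and by discarding side information, the right side equals
\begin{equation}\label{elow}
\rE\,\Delta\bigl((Y_{i,c_i'})_{i\in B}\big|OE'U_{B'}\bigr)
\ge\rE\sum_{i\in B}\Delta\bigl(Y_{i,c_i'}\big|OE'U_{B'}\bigr).
\end{equation}
Fix $i$ and condition on $L(i)=q$. Interchange the labels $q$ and $q'$ on all blocks
other than $i$, and interchange $c_q$ with $c_i'$. This preserves the distribution,
leaves $O$ and $E'$ unchanged, and exchanges $B\setminus\{i\}$ with $B'$. Hence the
right sides of \eqref{eup} and \eqref{elow} are equal, which proves \eqref{eswap}.

\emph{Step 2: a discrete heat inequality.} For $0\le j\le J$ and $0\le v\le K$, put
\[
D_j(a,b):=D(j,J-j+b,a),\qquad S_j(v):=\sum_{a=0}^vD_j(a,v-a),
\]
and let $S_j(v):=0$ for $v<0$. For $j<J$ the value $b=-1$ is also meaningful. For
such $j$, and for $a,b\ge0$ with $a+b\le K-1$, inequality \eqref{eswap} becomes
\[
D_{j+1}(a,b)\le D_j(a,b-1)+D_j(a+1,b)-D_j(a+1,b-1).
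\]
Summing over $a+b=v$ gives
\begin{align*}
S_{j+1}(v)\le{}&S_j(v-1)-S_j(v)+S_j(v+1)\\
&+[D_j(v,-1)-D_j(v+1,-1)]+[D_j(0,v)-D_j(0,v+1)].
\end{align*}
Both brackets are nonpositive by monotonicity. Therefore
\begin{equation}\label{eheat}
S_{j+1}(v)-S_j(v)\le S_j(v-1)-2S_j(v)+S_j(v+1)
\end{equation}
for $0\le v\le K-1$. This holds trivially for $v<0$ as well.

\emph{Step 3: comparison with a random walk.} For integers $u\le K$, define
\[
C_j(u):=\sum_{v<u}(u-v)S_j(v).
\]
Let $u\le K-2$. Multiply \eqref{eheat} by $u-v$ and sum over $v<u$. The right side
telescopes to $S_j(u)$, so $C_{j+1}(u)\le C_j(u)+S_j(u)$. On the other hand,
\[
\frac{C_j(u-2)+C_j(u+2)}2=C_j(u)+S_j(u)+\frac{S_j(u-1)+S_j(u+1)}2 .
\]
Since $S_j\ge0$, we obtain
\begin{equation}\label{ewalk}
C_{j+1}(u)\le\tfrac12C_j(u-2)+\tfrac12C_j(u+2).
\end{equation}

For $u\ge0$, the quantity $C_j(u)$ is a combination of the $D_j(a,b)$, $a,b\ge0$,
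with nonnegative weights of total $\omega(u):=u(u+1)(u+2)/6$. For $u\le0$ it
vanishes. Thus, for all $u\le K$,
\[
C_j(u)\le\omega(K)W,\qquad C_0(u)\le\omega(K)\max_{a\le K}\Delta_{\rm ind}(a),
\]
while monotonicity gives $C_J(K/2)\ge\omega(K/2)\Delta_{\rm dic}$.

Iterate \eqref{ewalk} along a symmetric walk with steps $\pm2$. The walk starts at
$K/2$, and stops after $J$ steps or upon reaching $K$. By the maximal form of
Hoeffding's inequality, it reaches $K$ with probability at most
$\exp(-(K/4)^2/(2J))$. Hence
\[
\omega(K/2)\Delta_{\rm dic}\le\omega(K)
\Bigl(\max_{a\le K}\Delta_{\rm ind}(a)+We^{-K^2/(32J)}\Bigr).
\]
Finally, $\omega(K)\le8\omega(K/2)$.
\end{IEEEproof}

\section{Toeplitz matrices with shorter seeds}\label{s5}
The labels in Lemma~\ref{Ldict} are themselves independent seeds. We can therefore
group the blocks in pairs and apply the lemma again, halving the number of labels
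each time. This leads to the following generator.

\subsection{Definitions}
Given $n$, $\epsilon$ and $\eta\in(0,1]$, let $w:=\lceil\log n\rceil+3$. Let $\kappa$
be the largest power of two not exceeding $\eta/(8w)$, and let $Q$ be the smallest
power of two such that
\[
\tau:=\kappa^2Q/32\ge6\lambda .
\]
Put $K:=\kappa Q$ and $J:=Q-K$. Then $4\mid K$, $J\ge Q/2$, $K^2/(32J)\ge\tau$ and
$Q=O(\eta^{-2}\lambda\log^2n)$.

The generator outputs $r\in\cP_{2n}^*$ and a nonzero polynomial $P$. If $Qw>2n$, it
simply outputs a uniform $r$ and $P=1$. Otherwise, let $k\ge0$ be the least integer
for which $N:=2^kQ$ satisfies $Nw\ge2n$. We then have
\begin{equation}\label{epar}
Nw<4n,\qquad 2^{k+1}\le n,\qquad 2\kappa(k+1)Nw\le\eta n,\qquad \eta n\ge2\tau .
\end{equation}
Here the third inequality uses $k+1\le w$, and the fourth uses
$\eta n\ge8w\kappa\cdot Qw/2$. There are at least $2^w/(2w)\ge N$ irreducible binary
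polynomials of degree $w$ \cite{Shoup}. Let $p_1,\dots,p_N$ be the first $N$ of them.
Residues modulo $p_i$ are viewed as vectors in $\FF_2^w$. The residue map
\begin{equation}\label{ecrt}
\cP_{2n}\ni g\longmapsto(g\bmod p_i)_{i\in[N]}
\end{equation}
is injective, because $Nw\ge2n$.

\begin{Dfn}\label{Dgen}
Take $Q$ complete binary trees of height $k$, whose leaves are numbered $1,\dots,N$.
The seed consists of the following independent uniform objects:
\begin{itemize}
\item a label in $[Q]$ for each root;
\item a table $\pi_\ell:[J]\times\{0,1\}\to[Q]$ for each $\ell=1,\dots,k$;
\item a table $\pi_0:[J]\to\FF_2^w$.
\end{itemize}
A node of height $\ell\ge1$ with label $j\le J$ gives its children the labels
$\pi_\ell(j,0)$ and $\pi_\ell(j,1)$. A node with a label above $J$ is \emph{void}, and
so are all its descendants. A leaf $i$ with label $j\le J$ receives
$c_i:=\pi_0(j)$. With $\cV$ the set of void leaves, the output is
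\begin{equation}\label{egen}
r(g):=\sum_{i\notin\cV}\langle c_i,\,g\bmod p_i\rangle,\qquad
P:=\prod_{i\in\cV}p_i ,
\end{equation}
except that $P$ is replaced by $1$ if its degree exceeds $\eta n$.
\end{Dfn}

This seed has at most $(2k+1)Q\log Q+Qw$ bits, and $Q\le n$. In the case $Qw>2n$ the
seed has $2n<Qw$ bits. In both cases its length is $O(\eta^{-2}\lambda\log^4n)$.

Given $\pi_0,\dots,\pi_\ell$, each label at height $\ell$ determines a \emph{pattern}
in $(\FF_2^w\cup\{{\rm void}\})^{2^\ell}$, namely the list of values on the leaves
below a node with that label.

\begin{Lmm}\label{Lvoid}
The replacement of $P$ by $1$ in Definition~\ref{Dgen} occurs with probability at
most $(k+1)e^{-\tau}$.
\end{Lmm}
\begin{IEEEproof}
Let $\phi_\ell(j)\in[0,1]$ be the void fraction of the pattern of label $j$ at height
$\ell$, and let $\bar\phi_\ell$ be its mean over $j\in[Q]$. Then $\bar\phi_0=\kappa$,
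and
\[
\bar\phi_\ell\le\kappa+\frac1{2J}\sum_{j\le J}\sum_{b\in\{0,1\}}
\phi_{\ell-1}(\pi_\ell(j,b)).
\]
Given the lower tables, the $2J$ summands are independent with mean
$\bar\phi_{\ell-1}$. By Hoeffding's inequality,
$\bar\phi_\ell\le\bar\phi_{\ell-1}+2\kappa$ except with probability
$e^{-4J\kappa^2}\le e^{-\tau}$. Likewise, the $Q$ root labels give
$|\cV|/N\le\bar\phi_k+\kappa$ except with probability $e^{-2Q\kappa^2}\le e^{-\tau}$.
Outside these $k+1$ events we have $w|\cV|\le2\kappa(k+1)Nw\le\eta n$.
\end{IEEEproof}

\subsection{Security}
In the next lemma, $F_r$ denotes the function \eqref{eF} with $M$ rows in place of
$m$.

\begin{Lmm}\label{Lcore}
Let $0\le l\le M\le n$. Let $A=(X,X')\in\cP_n\times\cP_M^*$ satisfy
\[
H_{\min}(A|E)\ge l+2\eta n+2\log(1/\epsilon).
\]
Let $(r,P)$ be the output of the generator, and let $\cG$ be an independent,
uniformly random $l$-dimensional subspace of $\cP_M$. Then
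\[
\rE_{r,P,\cG}\;d_1'\bigl(F_r(A)|_{\cG\cap(P)}\,\big|\,E\bigr)\le\epsilon .
\]
\end{Lmm}

\begin{IEEEproof}
If $Qw>2n$, this follows from Lemmas~\ref{Luniv} and~\ref{Llhl}. So assume
$Qw\le2n$.

\emph{Step 1: splitting the hash function into blocks.} Define
$V:(\FF_2^w)^N\to\cG^*$ by
\[
(Vy)(g):=\sum_{i=1}^N\langle y_i,\,g\bmod p_i\rangle .
\]
It is surjective because \eqref{ecrt} is injective. Given $A$ and $\cG$, use private
auxiliary randomness to draw $Z=(Z_1,\dots,Z_N)$ uniformly from the solutions of
$VZ=X'|_\cG$. This variable is used only in the proof. For $c\in\FF_2^w$, define
$Y_{i,c}\in\FF_2^w$ by requiring that, for all polynomials $g$,
\begin{equation}\label{eY}
\langle Y_{i,c},\,g\bmod p_i\rangle
=\langle Z_i,\,g\bmod p_i\rangle+\langle c,\,gX\bmod p_i\rangle .
\end{equation}
Then $Y_{i,c}$ is a function of the block $U_i:=(X\bmod p_i,\,Z_i)$. Let
$Y_{i,{\rm void}}$ be the empty string. We treat $\cG$ as classical side information,
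and write $\hat E:=E\cG$.

\emph{Step 2: independent seeds.} Fix $I\subset[N]$ with $|I|\le2\kappa(k+1)N$, and
write $X_I:=(X\bmod p_i)_{i\in I}$. For this step let all $c_i$ be independent and
uniform, with no void leaf, and put $Y_i:=Y_{i,c_i}$. The functional $r$ in
\eqref{egen} is then uniform, again because \eqref{ecrt} is injective.

By \eqref{eY}, $VY=F_r(A)|_\cG$. Given $A$ and $\cG$, the string $Y$ is uniform on
this fiber of $V$ and independent of $E$. Also, for fixed $(c_i)$, the variables $U_I$
and $(X_I,Y_I)$ determine each other. Therefore
\[
\Delta(Y_{[N]\setminus I}|U_I\hat E)=\Delta(Y_{[N]\setminus I}|Y_IX_I\hat E)
\le\Delta(Y|X_I\hat E)=\Delta\bigl(F_r(A)|_\cG\,\big|\,X_I\hat E\bigr).
\]
By \eqref{epar}, $X_I$ has at most $\eta n$ bits, so
$H_{\min}(A|X_IE)\ge l+\eta n$. Let $\Gamma_{-1}(I)$ denote the expectation of the
left side; we use this notation for every $I\subset[N]$. Lemmas~\ref{Luniv}
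and~\ref{Llhl} give
\begin{equation}\label{ebase}
\Gamma_{-1}(I)\le2^{1-\eta n}\le2e^{-\tau}\qquad\text{if }|I|\le2\kappa(k+1)N.
\end{equation}

\emph{Step 3: induction on the height.} Call the set of leaves below a node of height
$\ell$ an $\ell$-block. Given the tables, let $\nu_\ell$ be the distribution of the
pattern of a uniform label at height $\ell$. Let $\mu_0$ be uniform on $\FF_2^w$, and
let $\mu_\ell:=\nu_{\ell-1}\times\nu_{\ell-1}$ for $\ell\ge1$. Given
$\pi_0,\dots,\pi_{\ell-1}$, the patterns of the labels $1,\dots,J$ at height $\ell$
are independent samples from $\mu_\ell$. The other $K$ labels erase the whole
$\ell$-block.

For a fixed union $I$ of $\ell$-blocks, give the $\ell$-blocks outside $I$ independent
patterns from $\nu_\ell$, and put
\[
\Gamma_\ell(I):=\rE\,\Delta\bigl((Y_{i,c_i})_{i\notin I}\,\big|\,U_I\hat E\bigr).
\]
The expectation includes the tables. This is the dictionary experiment of
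Section~\ref{s4} on the $\ell$-blocks outside $I$, with side information $U_I\hat E$,
random distribution $\mu_\ell$, and $W=4n$. Independent patterns from $\mu_\ell$ give
exactly the experiment that defines $\Gamma_{\ell-1}$. Lemma~\ref{Ldict} thus yields
\begin{equation}\label{erec}
\Gamma_\ell(I)\le8\max_{a\le K}\rE_{I_a}\Gamma_{\ell-1}(I\cup I_a)+32ne^{-\tau}.
\end{equation}
Here $I_a$ contains each $\ell$-block outside $I$ independently with probability
$a/Q\le\kappa$, and $I_a$ is independent of the tables.

There are $N2^{-\ell}\ge Q$ $\ell$-blocks in all. Hoeffding's inequality therefore
gives $\Pr[|I_a|>2\kappa N]\le e^{-2\kappa^2Q}\le e^{-\tau}$. On this event we use
$\Gamma_{\ell-1}\le4n$. Let $\beta_\ell$ be the maximum of $\Gamma_\ell(I)$ over the
admissible sets with $|I|\le2\kappa(k-\ell)N$. By \eqref{ebase} and \eqref{erec},
\[
\beta_{-1}\le2e^{-\tau},\qquad\beta_\ell\le8\beta_{\ell-1}+64ne^{-\tau}.
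\]
Using $2^{k+1}\le n$, we conclude that
\begin{equation}\label{efin}
\Gamma_k(\emptyset)\le8^{k+1}(2+64n/7)e^{-\tau}\le11n^4e^{-\tau}.
\end{equation}

\emph{Step 4: returning to the hash value.} The experiment defining
$\Gamma_k(\emptyset)$ is that of Definition~\ref{Dgen}. Suppose that $P$ was not
replaced. For $g\in\cG\cap(P)$, the residues of $g$ at the void leaves vanish. Hence
\eqref{eY} gives
\[
\sum_{i\notin\cV}\langle Y_{i,c_i},\,g\bmod p_i\rangle=(VZ)(g)+r(gX)=F_r(A)(g).
\]
So $F_r(A)|_{\cG\cap(P)}$ is a linear function of $(Y_{i,c_i})_{i\notin\cV}$. This
linear function is surjective, since a nonzero $g\in\cG\cap(P)$ has a nonzero residue
at some $i\notin\cV$. By \eqref{efin}, the inequalities of Pinsker and Jensen, and
Lemma~\ref{Lvoid}, the expectation in the statement is at most
\[
\sqrt{22n^4e^{-\tau}}+2(k+1)e^{-\tau}\le6n^2e^{-3\lambda}
\le6n^2(\epsilon/n)^4\le\epsilon .
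\]
\end{IEEEproof}

\begin{Thm}\label{T1}
Let $\eta\in(0,1]$ and $t:=m+2\log(1/\epsilon)+\eta n\le n$. There is an explicit
random $m\times n$ binary Toeplitz matrix, generated from
\[
h=O\bigl(\eta^{-2}\log(n/\epsilon)\log^4n\bigr)
\]
uniform bits, which is a $(t,\epsilon)$-quantum strong extractor. The implied
constant is absolute.
\end{Thm}
\begin{IEEEproof}
Run the generator with $\eta/3$ in place of $\eta$, and define
$\tilde r(g):=r(Pg)$ for $g\in\cP_{n+m-1}$. The hash function is $T_{\tilde r}$.
Apply Lemma~\ref{Lcore} with $X'=0$ and $l=M=m+\lfloor\eta n/3\rfloor$, so that
$\cG=\cP_M$. We have $(T_{\tilde r}X)(g)=F_r(X,0)(Pg)$, and $g\mapsto Pg$ embeds
$\cP_m$ in $\cP_M\cap(P)$. Thus $T_{\tilde r}X$ is a surjective linear function of
the variable bounded in Lemma~\ref{Lcore}.
\end{IEEEproof}

\section{Recovering the remaining entropy}\label{s6}
\subsection{Adding a linear recurring sequence}
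Fix a basis of $\FF_{2^s}$ over $\FF_2$. For $b,\theta\in\FF_{2^s}$, define
\begin{equation}\label{elfsr}
r_{b,\theta}(g):=\langle b,\,g(\theta)\rangle .
\end{equation}
We show that adding this sequence to $r$ repairs a hash value of which only a part is
known to be uniform. In \cite{HT}, an almost universal$_2$ function is followed by an
almost dual universal$_2$ function. Here the point $\theta$ plays both roles: it is
rarely a root of an input difference, and rarely a root of a row polynomial.

\begin{Lmm}\label{Ladd}
Fix $r$, and let $A=(X,X')\in\cP_n\times\cP_m^*$ satisfy $H_{\min}(A|E)\ge t$.
Suppose that an $m_0$-bit function $Y_0$ of $F_r(A)$ satisfies
$d_1'(Y_0|E)\le\epsilon_0$. Then, for independent uniform $b,\theta$ and any
$\zeta>0$,
\[
\rE_{b,\theta}\,d_1'(F_{r+r_{b,\theta}}(A)|E)\le
\sqrt{(1+\zeta)\bigl(2^{m-t}+2n\zeta^{-1}2^{m-m_0-s}\bigr)}+4\sqrt{\epsilon_0}.
\]
\end{Lmm}

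\begin{IEEEproof}
\emph{Step 1: smoothing.} Choose a state $\sigma_0$ with $\rho_a\le2^{-t}\sigma_0$
for all $a$. Put $\sigma:=\sigma_0+\zeta\rho_E$ and
$\Sigma:=\zeta^{-1}2^{-m_0}\sigma$, and work on the support of $\sigma$. For a value
$y$ of $Y_0$, let $\rho^y$ be the sum of the $\rho_a$ with $Y_0(a)=y$. Let
$\Lambda_y$ be the positive part of $\rho^y-2^{-m_0}\rho_E$. Then
\[
\rho^y\le\Sigma+\Lambda_y,\qquad\sum_y\Tr\Lambda_y\le\epsilon_0/2 .
\]
Following \cite{DaR}, define the contraction
$G_y:=\Sigma^{1/2}(\Sigma+\Lambda_y)^{-1/2}$, and put
$\tilde\rho_a:=G_y\rho_aG_y^\dagger$ with $y=Y_0(a)$. Since
$G_y(\Sigma+\Lambda_y)G_y^\dagger=\Sigma$, we have $G_y\rho^yG_y^\dagger\le\Sigma$
and $G_y\sigma G_y^\dagger\le\sigma$. Hence
\begin{equation}\label{esm}
\tilde\rho_a\le2^{-t}\sigma,\qquad
\sum_{a:\,Y_0(a)=y}\tilde\rho_a\le\zeta^{-1}2^{-m_0}\sigma .
\end{equation}

Next, $0\le(I-G_y)^\dagger(I-G_y)\le2I-G_y-G_y^\dagger$. By the operator monotonicity
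of the square root,
\[
\Tr(I-G_y)^\dagger(I-G_y)\rho^y
\le2\Tr(\Sigma+\Lambda_y)-2\Tr\Sigma^{1/2}(\Sigma+\Lambda_y)^{1/2}
\le2\Tr\Lambda_y .
\]
The identity $\rho_a-\tilde\rho_a=(I-G_y)\rho_a+G_y\rho_a(I-G_y)^\dagger$ gives
$\|\rho_a-\tilde\rho_a\|_1\le2\|(I-G_y)\rho_a^{1/2}\|_2\|\rho_a^{1/2}\|_2$. Summing
over $a$ with the Cauchy--Schwarz inequality, we get
$\|\rho_{AE}-\tilde\rho_{AE}\|_1\le2\sqrt{\epsilon_0}$. Replacing $\rho$ by
$\tilde\rho$ therefore changes $d_1'$ of any hash value by at most
$4\sqrt{\epsilon_0}$.

Now form $\Omega$ and $\Col$ in \eqref{eCol} from $\tilde\rho$ and $\sigma$. By
\eqref{esm},
\begin{equation}\label{ecols}
\Col({\rm id})\le2^{-t},\qquad\Col(F_r)\le\Col(Y_0)\le\zeta^{-1}2^{-m_0}.
\end{equation}

\emph{Step 2: collisions.} Take inputs $a,\bar a$ with difference $(x,x')$, and put
$y:=F_r(x,x')\in\cP_m^*$. For fixed $\theta$, the probability over $b$ that they
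collide under $F_{r+r_{b,\theta}}$ is
\[
\rE_b\,2^{-m}\sum_{g\in\cP_m}(-1)^{y(g)+\langle b,\,g(\theta)x(\theta)\rangle}
=2^{-m}\sum_{g:\,g(\theta)x(\theta)=0}(-1)^{y(g)} .
\]
If $x(\theta)=0$, this equals $1[y=0]$. Otherwise it equals
$2^{-m}\sum_{g:\,g(\theta)=0}(-1)^{y(g)}$. The latter expression is nonnegative for
every $\theta$, being a character sum over a subspace. If $a\ne\bar a$ and $y=0$,
then $x\ne0$, so $\Pr[x(\theta)=0]\le n2^{-s}$. Thus the overall collision probability
is at most
\begin{equation}\label{ecp}
1[a=\bar a]+n2^{-s}\,1[y=0]+2^{-m}\sum_{g\in\cP_m}\Pr[g(\theta)=0]\,(-1)^{y(g)} .
\end{equation}
Put
\[
\Psi(g):=\sum_{a,\bar a}(-1)^{F_r(a)(g)+F_r(\bar a)(g)}\,\Omega(a,\bar a).
\]
Then $\Psi(g)\ge0$, $\Psi(0)=\Col(0)$ and $2^{-m}\sum_g\Psi(g)=\Col(F_r)$. Multiply
\eqref{ecp} by $\Omega(a,\bar a)\ge0$ and sum. Since $\Pr[g(\theta)=0]\le n2^{-s}$
for $g\ne0$, we obtain
\[
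\rE_{b,\theta}\,\Col(F_{r+r_{b,\theta}})
\le\Col({\rm id})+2n2^{-s}\Col(F_r)+2^{-m}\Col(0).
\]
The lemma follows from \eqref{ecols}, \eqref{eCS}, $\Tr\sigma=1+\zeta$ and Jensen's
inequality.
\end{IEEEproof}

\subsection{Leftover hashing with a sublinear seed}
\begin{Thm}\label{T2}
For both the normal and the modified Toeplitz hash function from $n$ bits to $m$
bits, there is an explicit way to generate the matrix from
\[
h=O\Bigl(\bigl(n^2\log(n/\epsilon)\log^4n\bigr)^{1/3}\Bigr)
\]
uniform bits $R$ with the following property. For every $t\ge m$ and every state with
$H_{\min}(A|E)\ge t$, the resulting hash function $f_R$ satisfies
\[
\rE_R\,d_1'(f_R(A)|E)\le2^{(m-t)/2}+\epsilon .
\]
The implied constant is absolute.
\end{Thm}
\begin{IEEEproof}
It suffices to treat the function \eqref{eF}. If $\lambda\log^4n>n$, a uniform $r$
meets the bound on $h$, and Lemma~\ref{Llhl} applies. Otherwise put
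\begin{gather*}
\eta:=(\lambda\log^4n/n)^{1/3},\qquad\epsilon_0:=(\epsilon/8)^2,\\
l:=m-\lceil2\eta n+2\log(1/\epsilon_0)\rceil,\qquad
m_0:=\max\{0,\,l-\lfloor\eta n\rfloor\}.
\end{gather*}
Let $s$ be the least number of the form $2\cdot3^j$ with
$s\ge m-m_0+\log(128n/\epsilon^3)$. Then $s=O(\eta n+\lambda)=O(\eta n)$. Run the
generator of Section~\ref{s5} with the parameters $\eta$ and $\epsilon_0$ to get
$(r,P)$. Draw $b,\theta\in\FF_{2^s}$ independently and uniformly, and use the hash
function $F_{r+r_{b,\theta}}$. The seed length is
$O(\eta^{-2}\lambda\log^4n)+2s=O(\eta n)$, as required.

We claim that for each $(r,P)$ there is an $m_0$-bit function $Y_0$ of $F_r(A)$ such
that $\rE_{r,P}\,d_1'(Y_0|E)\le\epsilon_0$. This is trivial if $m_0=0$. Otherwise
Lemma~\ref{Lcore} applies with $M=m$, because $t\ge m$. For each $(r,P)$, choose the
subspace $\cG$ that minimizes the distance in that lemma. Since
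$\dim(\cG\cap(P))\ge l-\deg P\ge m_0$, we can take for $Y_0$ the restriction of
$F_r(A)$ to an $m_0$-dimensional subspace of $\cG\cap(P)$. This choice enters only the
analysis, and costs no random bits.

Apply Lemma~\ref{Ladd} for each $(r,P)$ with $\zeta=\epsilon/2$, and average using
Jensen's inequality. The result is at most
\[
(1+\epsilon/4)\,2^{(m-t)/2}+\sqrt{8n\epsilon^{-1}2^{m-m_0-s}}+4\sqrt{\epsilon_0}
\le2^{(m-t)/2}+\frac\epsilon4+\frac\epsilon4+\frac\epsilon2 .
\]
\end{IEEEproof}

\section{Comparison to existing methods}\label{s7}
We take $m=\alpha n$ with constant $\alpha\in(0,1)$, and consider the two regimes
studied in \cite{HT}.

\subsection{Constant $\epsilon$}
With $t=\alpha n+O(1)$, the functions of \cite{HT} use
$h=\min(\alpha,1-\alpha)n+O(1)$. Theorem~\ref{T2} achieves the same $t$ with
$h=O(n^{2/3}\log^{5/3}n)$. If one allows $t=(\alpha+\eta)n$ for an arbitrarily small
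constant $\eta$, Theorem~\ref{T1} gives $h=O(\log^5n)$. In this regime Trevisan's
extractor has a shorter seed than both, at a higher known complexity.

\subsection{Exponentially small $\epsilon$}
Let $\epsilon=2^{-\beta n^\gamma}$ with constants $\beta>0$ and $0<\gamma<1$.
Theorem~\ref{T2}, applied with $\epsilon/2$, gives
\[
t=\alpha n+2\beta n^\gamma+2,\qquad h=O(n^{(2+\gamma)/3}\log^{4/3}n)=o(n).
\]
This $t$ matches the smallest value in \cite[Table I]{HT} up to a constant, while all
entries of that table with complexity $O(n\log n)$ have $h=\Omega(n)$. For
$\gamma>2/5$, both parameters also improve on the values
$t=\alpha n+4\beta n^\gamma+O(1)$ and $h=O(n^{2\gamma}\log n)$ of \cite{DPVR}. For
$\gamma=1$ our results give no improvement.

\subsection{Some optimality results}
For $m\ge2$, $t\le(1-\Omega(1))n$ and sufficiently small $\epsilon$, every strong
extractor has $h=\Omega(\log(n/\epsilon))$ and $t\ge m+2\log(1/\epsilon)-O(1)$
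\cite{RT}. Hence, for $\eta\ge1/{\rm polylog}\,n$, the seed length in
Theorem~\ref{T1} is optimal up to a factor ${\rm polylog}\,n$. The entropy loss in
Theorem~\ref{T2} is optimal up to an additive constant.

The following elementary lemma shows that two simpler kinds of generators fail, even
without side information.

\begin{Lmm}\label{Lneg}
Suppose that the normal Toeplitz hash function $T_r$, with random $r$, is a
$(t,\epsilon)$-quantum strong extractor.
\begin{enumerate}
\item If $r$ is an affine function of an $h$-bit seed, then $h>n-t-1$.
\item If $r=r_{b,\theta}$ as in \eqref{elfsr} with $s\le m$, for any distribution of
$(b,\theta)$, then $t>\lfloor(n-1)/2\rfloor$.
\end{enumerate}
\end{Lmm}
\begin{IEEEproof}
In each case we give an input whose hash value takes at most $2^{m-1}$ values for
every seed, so that $d_1'\ge1>\epsilon$.

1) The possible first rows of $T_r$ span a space of dimension at most $h+1$. Let $X$
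be uniform on its annihilator. Then $H_{\min}(X)\ge n-h-1$, and the first output bit
is always zero.

2) Let $X=u^2+u$, with $u$ uniform among the polynomials of degree at most $(n-1)/2$.
The map $u\mapsto u^2+u$ is linear with kernel $\{0,1\}$, so
$H_{\min}(X)=\lfloor(n-1)/2\rfloor$. The hash value is a function of
$X(\theta)=u(\theta)^2+u(\theta)$, which takes at most $2^{s-1}$ values.
\end{IEEEproof}

The first item covers every shift register with fixed linear feedback. The second
covers the Toeplitz matrices that Krawczyk \cite{Kra} designed for authentication,
whose feedback polynomial is a random irreducible polynomial of degree $m$. Those
matrices are thus not extractors below entropy rate one half.

\section{Conclusion}
Toeplitz hashing does not need a seed of linear length, even against a quantum
eavesdropper. At inverse polynomial $\epsilon$, a polylogarithmic seed suffices if
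$n/{\rm polylog}\,n$ bits of the key are given up. A seed of length
$n^{2/3}\,{\rm polylog}\,n$ suffices if only a constant number of bits is given up.
The multiplication routine of an existing privacy amplification module is unchanged
in both cases.

Three questions remain. We do not know whether a polylogarithmic seed is compatible
with the optimal entropy loss for Toeplitz matrices, nor whether Theorem~\ref{T1}
holds for the modified Toeplitz matrix. It is also open whether the constants can be
lowered enough to be useful at practical block lengths.

\appendix[Complexity of the generators]
We use the standard fast algorithms for binary polynomials \cite{GG}. Since
$2^w=O(n)$, the polynomials $p_i$ can be listed in time $n\,{\rm polylog}\,n$. The
labels in Definition~\ref{Dgen} take $O(N)$ table look-ups.

The sequence $u\mapsto\langle c_i,z^u\bmod p_i\rangle$ satisfies the linear recurrence
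with characteristic polynomial $p_i$. Its generating series in $z^{-1}$ is therefore
a fraction $q_i/p_i$, where $q_i$ has degree less than $w$ and is found from the first
$w$ terms. So the values $r(z^u)$, $u<2n$, are the coefficients of $z^{-u-1}$ in
\[
\sum_{i\notin\cV}\frac{q_i(z)}{p_i(z)} .
\]
We add these fractions along a balanced binary tree and expand the result to $2n$
terms. The polynomial $P$ is obtained from a product tree, and $\tilde r$ from one
further convolution. The generator of Theorem~\ref{T1} thus runs in time
$n\,{\rm polylog}\,n$.

In Theorem~\ref{T2} we have $s=2\cdot3^j=O(n)$, and $z^s+z^{s/2}+1$ is irreducible,
so the field $\FF_{2^s}$ is explicit. The first $2s$ values
$\langle b,\theta^u\rangle$ can be computed in time $s^{1+o(1)}$ by modular power
projection \cite{KU}. They determine a linear recurrence of order at most $s$, from
which the remaining values follow in time $n\,{\rm polylog}\,n$. This generator thus
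runs in time $n^{1+o(1)}$.

Once the matrix is generated, an input is hashed by the usual FFT algorithm for
Toeplitz matrices, with $O(n\log n)$ operations \cite[Appendix C]{HT}.

\begin{thebibliography}{99}
\bibitem{AGHP} N. Alon, O. Goldreich, J. H\aa stad, and R. Peralta, ``Simple
constructions of almost $k$-wise independent random variables,'' \emph{Random
Structures \& Algorithms}, vol.~3, 1992.
\bibitem{BDK} B. Barak, Y. Dodis, H. Krawczyk, O. Pereira, K. Pietrzak,
F.-X. Standaert, and Y. Yu, ``Leftover hash lemma, revisited,'' in \emph{CRYPTO},
2011.
\bibitem{BFSS} M. Berta, O. Fawzi, V. B. Scholz, and O. Szehr, ``Variations on
classical and quantum extractors,'' arXiv:1402.3279, 2014.
\bibitem{CW} K. Cheng and R. Wu, ``Matrix samplers and quantum-proof extractors:
Their correspondence and almost-optimal constructions,'' arXiv:2610.37122, 2026.
\bibitem{CG} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak
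randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.},
vol.~17, 1988.
\bibitem{DaR} N. Datta and R. Renner, ``Smooth entropies and the quantum information
spectrum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{DPVR} A. De, C. Portmann, T. Vidick, and R. Renner, ``Trevisan's extractor
in the presence of quantum side information,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{DR} D. Doron and J. Ribeiro, ``Nearly-linear time seeded extractors with
short seeds,'' arXiv:2411.07473, 2024.
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra},
3rd ed. Cambridge Univ. Press, 2013.
\bibitem{HT} M. Hayashi and T. Tsurumaru, ``More efficient privacy amplification with
less random seeds via dual universal hash function,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, 2016; arXiv:1311.5322.
\bibitem{KU} K. S. Kedlaya and C. Umans, ``Fast polynomial factorization and modular
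composition,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{KRS} R. K\"onig, R. Renner, and C. Schaffner, ``The operational meaning of
min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Kra} H. Krawczyk, ``LFSR-based hashing and authentication,'' in
\emph{CRYPTO}, 1994.
\bibitem{MNT} Y. Mansour, N. Nisan, and P. Tiwari, ``The computational complexity of
universal hashing,'' \emph{Theor. Comput. Sci.}, vol.~107, 1993.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse
observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and
M. Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some
properties,'' \emph{J. Math. Phys.}, vol.~54, 2013.
\bibitem{Pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,''
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
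\bibitem{RT} J. Radhakrishnan and A. Ta-Shma, ``Bounds for dispersers, extractors,
and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol.~13, 2000.
\bibitem{RaT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality
constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{Renner} R. Renner, ``Security of quantum key distribution,'' Ph.D. thesis,
ETH Z\"urich, 2005.
\bibitem{Shoup} V. Shoup, \emph{A Computational Introduction to Number Theory and
Algebra}, 2nd ed. Cambridge Univ. Press, 2009.
\bibitem{TSSR} M. Tomamichel, C. Schaffner, A. Smith, and R. Renner, ``Leftover
hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
2011.
\bibitem{Zuc} D. Zuckerman, ``Simulating BPP using a general weak random source,''
\emph{Algorithmica}, vol.~16, 1996.
\end{thebibliography}
\end{document}
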